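\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\SG}{\mathcal{S}(\boldsymbol{G})}

\begin{document}

\title{On the Integral Service Rate Region of Reed-Muller Codes of Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The integral Service Rate Region (SRR) of a code consists of the demands that can be served by pairwise disjoint recovery sets. We study it for the Reed-Muller code $\RM(r,m)$ with its monomial generator matrix, for every fixed $r\ge2$ and all sufficiently large $m$. Every point of the SRR becomes servable in this way after a bounded decrease in each coordinate. When every requested symbol is requested at least $m^{2r+2}$ times, explicit congruences determine exactly which demands meeting the capacity bound are servable. When the constant term is requested at least $m^{2r+2}$ times, we give a necessary and sufficient condition that involves only polynomially many of the $2^m$ servers. In this range, the spare capacity that a demand needs equals, up to $O(m^{r-2})$, the minimum weight of the coset of the dual code whose syndrome is the demand modulo $2$. This weight is $\Theta(m^{r-1})$ for almost all syndromes.
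\end{abstract}

\section{Introduction}

A coded storage system can answer a request for a message symbol from many different sets of servers. Its Service Rate Region (SRR) records the demands that can be met when requests may be split among these sets~\cite{aktas}. Splitting amounts to time sharing over many rounds. If all requests must be answered in one round, each needs its own set of servers. The demands for which this is possible form the \emph{integral} SRR of Kazemi, Karimi, Soljanin, and Sprintson~\cite{kazemi}, which determines the parameters of the code as a batch code~\cite{ishai} and as a PIR code. Sharp results are known for first-order codes. The simplex code of dimension $m$ serves any $2^{m-1}$ requests~\cite{wang}. A theorem of Felzenbaum, Holzman, and Kleitman~\cite{fhk} on matchings in the hypercube says that, for $m\ge2$, the code $\RM(1,m)$ serves $2^{m-1}$ requests for first-order symbols exactly when each is requested an even number of times.

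For Reed-Muller (RM) codes of higher order, Ly, Soljanin, and Lalitha~\cite{ly} found the smallest recovery sets and the maximum rate of each symbol, and placed the SRR between two simplices. Yu, Sun, and Zhang~\cite{yu} determined the SRR of $\RM(r,r+1)$ and studied two-symbol projections, for which they proved a capacity inequality. Their general allocations spread small fractional rates over a large number of overlapping recovery sets, and do not show what can be served in one round. Batch properties of RM codes were studied in~\cite{ishai,baumbaugh}, but we know of no description of the integral SRR of long RM codes of order $r\ge2$. Disjoint recovery sets for the constant term alone lead to partial spreads, whose uncovered points satisfy divisibility conditions~\cite{heinlein}. A general demand requires sets of many different shapes to be packed in prescribed numbers.

In this paper, we take the capacity inequality of~\cite{yu} as a starting point and ask how closely disjoint recovery sets can approach it. Throughout, $r\ge2$ is fixed, $m$ is sufficiently large, and the generator matrix is the monomial one used in~\cite{ly,yu}. Theorem~\ref{thm:round} shows, for all demands, that integrality costs only a bounded number of requests per symbol. Theorem~\ref{thm:tight} characterizes the servable demands that meet the capacity bound, provided that each requested symbol is requested at least $m^{2r+2}$ times. It is a higher-order counterpart of~\cite{fhk}. Theorems~\ref{thm:local} and~\ref{thm:coset} allow any amount of spare capacity and place this requirement on the constant term only. They give an exact criterion, and locate the threshold for the spare capacity within $O(m^{r-2})$ of a coset weight of the dual code. As a consequence, the largest batch size of $\RM(r,m)$ is $2^m/(2^{r+1}-1)+O(m^{r-2})$. The number $m^{2r+2}$ is an exponentially small fraction of the maximum rate of any symbol. We do not obtain an exact criterion for all demands: those left undecided request the constant term fewer than $m^{2r+2}$ times and lie within $O(m^r)$ of the capacity bound.

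\section{Preliminaries}

Let $[m]=\{1,\dots,m\}$, $V=\F_2^m$, and $h=r+1$. For $S\subseteq[m]$, let $V_S$ be the subspace of vectors supported in $S$, and let $x_S=\prod_{i\in S}x_i$. We write $\one_X$ for the indicator function of a set $X$. A \emph{$d$-space} is a binary subspace of dimension $d$, and a \emph{$d$-flat} is a coset of one. For a $d$-space $U$, the set $U^*=U\setminus\{0\}$ is a \emph{punctured $d$-space}. If $d$ divides $\dim E$, then $E$ has a \emph{$d$-spread}, that is, a partition of $E^*$ into punctured $d$-spaces. By a change of basis, the spread can be made to contain any given $d$-space of $E$.

Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $r$. A number, set, or family is \emph{small} if its size is at most $m^a$ for a fixed $a$. The lemmas hold for $m$ large in terms of $r$ and $a$, and in every application $a$ depends only on $r$.

Let $X\ni0$ be small and let $U$ be a subspace of bounded dimension. For bounded $d$, a random $d$-space $F$ satisfies $F^*\cap(X+U)=\emptyset$ with probability $1-o(1)$. Then $F\cap U=\{0\}$, and $F^*+U$ avoids $X$. In particular, we can choose a coset of $U$ avoiding $X$, or a $d$-space through a given point whose other nonzero points avoid $X$. Likewise, we can choose a $d$-flat through a given point whose other points avoid $X$. We make such choices without further comment.

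\subsection{Service Rate Region of Codes}

Let $k$ message symbols be stored on $n$ servers by a binary generator matrix $\boldsymbol G$. The \emph{syndrome} of a set of servers is the sum of its columns. A \emph{recovery set} for the $i$-th symbol is a set whose syndrome is the unit vector $\be_i$. Restricting to minimal recovery sets changes neither of the following notions.

\begin{definition}[\cite{aktas,kazemi}]
A vector $\bl\in\mathbb R_{\ge0}^k$ lies in the SRR $\SG$ if nonnegative rates can be put on the recovery sets so that symbol $i$ receives total rate $\lambda_i$ and each server carries rate at most $1$. A \emph{schedule} for $\bl\in\Z_{\ge0}^k$ is a family of pairwise disjoint recovery sets, $\lambda_i$ of them for symbol $i$. We call $\bl$ \emph{servable} if it has a schedule. The servable vectors form the integral SRR.
\end{definition}

\subsection{Reed-Muller Codes and Their Properties}

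The code $\RM(r,m)$ has one message symbol $s_T$ for each $T\subseteq[m]$ with $|T|\le r$, so $k=\Theta(m^r)$. We call $T$ a \emph{type} and $|T|$ its \emph{order}. Server $x\in V$ stores $\sum_Ts_Tx_T$. The dual code $\RM(m-h,m)$ has minimum weight $2^h$, and the supports of its minimum-weight words are exactly the $h$-flats~\cite[Ch.~13]{ms}. Put
\[
c_T=2^h-2^{|T|}.
\]
A \emph{standard set of type $T$} is a set $W\setminus V_T$, where $W$ is an $h$-space containing $V_T$. In $V/V_T=\F_2^{[m]\setminus T}$, these sets are exactly the punctured $(h-|T|)$-spaces.

\begin{lemma}[\cite{ly}]\label{lem:rec}
The subspace $V_T$ is a recovery set for $s_T$. Every other recovery set for $s_T$ has size at least $c_T$, and those of size $c_T$ are the standard sets of type $T$.
\end{lemma}

Indeed, the other recovery sets are the symmetric differences of $V_T$ with the supports of nonzero dual words.

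For $g:V\to\Z$, let $\langle g,x_S\rangle=\sum_xg(x)x_S$, computed in $\Z$. We call $g$ \emph{$d$-balanced} if
\[
2^{d-|S|}\mid\langle g,x_S\rangle\qquad\text{whenever }1\le|S|<d.
\]
A set is $d$-balanced if its indicator is. This is Ward's criterion for the code with these columns to have all weights divisible by $2^{d-1}$~\cite{ward}. The $d$-balanced functions form a group, and the value $g(0)$ plays no role. Every flat of dimension at least $d$ is $d$-balanced, since $x_S=1$ is a system of $|S|$ affine equations.

\begin{lemma}\label{lem:tri}
An integer combination $\sum_{|T|<d}a_T\one_{V_T}$ is $d$-balanced if and only if $2^{d-|T|}\mid a_T$ for all $T\ne\emptyset$.
\end{lemma}

\begin{proof}
The condition at $S$ reads $2^d\mid\sum_{T\supseteq S}2^{|T|}a_T$. Use downward induction on $|S|$.
\end{proof}

The next construction is classical, see~\cite{beutel}.

\begin{lemma}\label{lem:lift}
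Let $K\subseteq E$ be binary spaces with $d\mid\dim(E/K)$, where $K=\{0\}$ or $\dim K\ge d$. Then $E\setminus K$ has a partition into punctured $d$-spaces. Any given punctured $d$-space in $E\setminus K$ can be one of the parts.
\end{lemma}

\begin{proof}
Take a complement of $K$ containing the given space, and a $d$-spread of the complement containing it. If $K\ne\{0\}$, identify $K$ with a field, and fix an injective linear map $\iota:U\to K$ for each member $U$ of the spread. The sets $\{u+a\iota(u):u\in U^*\}$, $a\in K$, partition $U^*+K$, and $a=0$ gives $U^*$.
\end{proof}

\section{Integral Service Rate Characterization for High-Order Reed-Muller Codes}

We begin with the known bounds. The first is the argument of~\cite[Theorem~3]{yu}, applied to any number of symbols.

\begin{lemma}\label{lem:cap}
If $\bl\in\SG$ and $\ell$ is the least order in its support, then
\begin{equation}\label{eq:cap}
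\sum_Tc_T\lambda_T\le2^m+2^h-2^{\ell+1}.
\end{equation}
Conversely, every $\bl\ge\boldsymbol0$ with $\sum_Tc_T\lambda_T\le2^m$ lies in $\SG$.
\end{lemma}

\begin{proof}
A unit of rate for $s_T$ uses capacity at least $c_T$, except on $V_T$, where it saves $2^h-2^{|T|+1}$. All the sets $V_T$ contain $0$, so their total rate is at most $1$. This gives~\eqref{eq:cap}. The converse follows by convexity, since $s_T$ alone can be served at rate $1+(2^m-2^{|T|})/c_T\ge2^m/c_T$~\cite{ly}.
\end{proof}

For a schedule, the same count is an identity. Let $O$ be its set of idle servers. Call a recovery set $R$ for $s_T$ \emph{long} if $|R|>c_T$, and let $\eta$ be the sum of $|R|-c_T$ over the long sets used. Then
\begin{equation}\label{eq:count}
|O|+\eta+\sum_Tc_T\lambda_T=2^m+\varepsilon,
\end{equation}
where $\varepsilon=2^h-2^{|T|+1}$ if the schedule uses some $V_T$, and $\varepsilon=0$ otherwise.

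\subsection{Rounding an Arbitrary Demand}

We will choose $I\subseteq[m]$ containing one or two prescribed types, with
\[
2r\le|I|<2r+h!\quad\text{and}\quad h!\mid m-|I|.
\]
Put $B=V_I$, $K_T=V_{I\cup T}$, and
\[
Q=2^{h!},\qquad\beta=(Q-1)|B|,\qquad D=\beta Q^r.
\]
These three numbers are bounded and do not depend on which $I$ is chosen. Every $c_T$ divides $\beta$, and $\beta$ divides $2^m-|B|$.

A \emph{$T$-slab} is a set $F\setminus K_T$, where $F\supset K_T$ is a subspace with $\dim(F/K_T)=h-|T|$. Since $\dim(K_T/V_T)\ge h-|T|$, Lemma~\ref{lem:lift} in $V/V_T$ shows that a $T$-slab has a partition into standard sets of type $T$. Any one such set inside the slab can be prescribed as a part.

We also use the following \emph{covering property}. If $X\ni0$ and $Y$ are small and $Y$ avoids $X+K_T$, then $Y$ is covered by at most $|Y|$ disjoint $T$-slabs that avoid $X$. To see this, work in $V/K_T$. Through each point of the image of $Y$ in turn, pass an $(h-|T|)$-space whose other nonzero points avoid the images of $X$ and $Y$ and the earlier spaces.

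\begin{lemma}\label{lem:template}
Let $v_T\ge0$ be integers with sum $2^m-|B|$, such that $\beta\mid v_T$ for $T\subseteq I$ and $D\mid v_T$ otherwise. Suppose that $v_{T_0}\ge2^m/(2k)$ for some $T_0\subseteq I$. Let $\mathcal L$ be a small family of disjoint slabs, $n_T$ of them of type $T$, with $v_T\ge|B|Q^hn_T$. Then $\mathcal L$ extends to a partition of $V\setminus B$ into slabs in which the $T$-slabs have total size $v_T$.
\end{lemma}

\begin{proof}
All slabs are unions of cosets of $B$. We therefore work in $A=V/B=\F_2^{[m]\setminus I}$, keep the notation $K_T$ for the image of $K_T$, and put $u_T=v_T/|B|$.

A random set $J\subseteq[m]\setminus I$ of size $h!\lfloor\sqrt m\rfloor$ meets any given type with probability $O(m^{-1/2})$. Fix $J$ so that
\begin{equation}\label{eq:J}
\sum_{T\cap J\ne\emptyset}u_T=o(|A|),
\end{equation}
and let $J'=[m]\setminus(I\cup J)$.

\textbf{Step 1: A field structure.} Make $V_J$ and $V_{J'}$ into $\F_Q$-spaces, through uniformly random binary isomorphisms onto $\F_Q$-spaces of the same sizes. Then $A=V_J\oplus V_{J'}$ is an $\F_Q$-space. Write $\widehat U$ for the $\F_Q$-span of a binary subspace $U$, and call $U$ \emph{free} if $\dim_{\F_Q}\widehat U=\dim_{\F_2}U$. Subspaces of a free space are free.

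By a union bound over linear relations, a given subspace of $V_J$ or $V_{J'}$ of dimension at most $2h$ fails to be free with probability at most $Q^{2h}2^{-|J|}$. A subspace of $A$ is free if its projections to $V_J$ and $V_{J'}$ are. Each slab $F\setminus K_T$ has $\dim F\le h$ in $A$, and $\mathcal L$ is small. We can thus fix the structure so that $F+F'$ is free for any slabs $F\setminus K_T$ and $F'\setminus K_{T'}$ in $\mathcal L$.

A \emph{$T$-block} is a set $\F_Q^*x+\widehat K_T$ with $x\notin\widehat K_T$. The $T$-blocks partition $A\setminus\widehat K_T$. Their common size $(Q-1)|\widehat K_T|$ is less than $Q^h$ and divides $u_T$. The binary space $\widehat K_T/K_T$ is zero or has dimension at least $h!-|T|\ge h-|T|$. Hence Lemma~\ref{lem:lift} in $A/K_T$ partitions every $T$-block into $T$-slabs.

\textbf{Step 2: The prescribed slabs.} Enlarge each slab $F\setminus K_T$ of $\mathcal L$ to $\widehat F\setminus\widehat K_T$, which is a union of $T$-blocks. Since $F$ is free, $F\cap\widehat K_T=K_T$. So the enlargement contains the slab, and by Lemma~\ref{lem:lift} it has a partition into $T$-slabs that includes this one.

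For two distinct slabs of $\mathcal L$, the subspace $F\cap F'$ lies in $K_T\cup K_{T'}$, and hence in one of $K_T$ and $K_{T'}$. Freeness of $F+F'$ gives $\widehat F\cap\widehat{F'}=\widehat{F\cap F'}$. The enlargements are therefore disjoint. Let $X$ be their union. Those of type $T$ have total size at most $Q^hn_T\le u_T$.

\textbf{Step 3: The remaining blocks.} Let $\pi:A\to V_J$ be the projection, with fibres of size $\phi=2^{|J'|}$. A \emph{$T$-address} is a set $\F_Q^*y+\pi(\widehat K_T)$ with $y\in V_J\setminus\pi(\widehat K_T)$. The $T$-addresses are disjoint, have size less than $Q^h$, and number $\Omega(2^{|J|})$. The preimage of each is a union of $T$-blocks.

We choose pairwise disjoint addresses so that each $T\ne T_0$ receives $T$-addresses of total size between $u_T/\phi+1$ and $u_T/\phi+1+Q^h$. First treat the types that meet $J$. By~\eqref{eq:J}, they need only $o(2^{|J|})$ points in all. An occupied point excludes at most one address of a given type, so a greedy choice succeeds. For all other types, the addresses are the punctured $\F_Q$-lines, and the unoccupied part of $V_J^*$ is a union of these. There are enough of them, because all types $T\ne T_0$ together need at most
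\[
\Bigl(1-\frac1{2k}\Bigr)2^{|J|}+k(1+Q^h)<2^{|J|}-1
\]
points.

The preimage of the addresses given to $T$ has size at least $u_T+\phi$. The $T$-blocks meeting $X$ have total size at most $Q^h|X|\le\phi$. We can therefore select $T$-blocks in this preimage, disjoint from $X$, that bring the total size of type $T$ to exactly $u_T$.

What is left of $A^*$ is invariant under $\F_Q^*$. As $K_{T_0}$ is zero in $A$, it is a union of $T_0$-blocks. Its size is correct because $\sum_Tu_T=|A|-1$.
\end{proof}

\begin{theorem}\label{thm:round}
For fixed $r\ge2$ and large $m$, every $\bl\in\Z_{\ge0}^k$ with $p$ nonzero entries and
\[
\sum_Tc_T\lambda_T\le2^m-Cp
\]
is servable. Consequently, for every $\bl\in\SG$, the vector with entries $\max\{\lfloor\lambda_T\rfloor-C-2^h,\,0\}$ is servable.
\end{theorem}

\begin{proof}
Assume $p\ge1$ and take an integer $C\ge D+|B|$. Round each $c_T\lambda_T$ up to a multiple $v_T$ of $D$. The sum is at most $2^m-|B|$, and we make it equal to $2^m-|B|$ by adding a multiple of $\beta$ to $v_\emptyset$. Let $T_0$ maximize $v_T$, choose $I\supseteq T_0$, and apply Lemma~\ref{lem:template} with $\mathcal L=\emptyset$. Splitting the slabs gives at least $\lambda_T$ standard sets of each type $T$, all disjoint. The second statement follows from the first and~\eqref{eq:cap}.
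\end{proof}

\subsection{Absorbing a Small Set of Servers}

Exact results require us to use up irregular sets of servers. Call $H\subseteq V$ \emph{$T$-admissible} if it is a union of cosets of $V_T$ other than $V_T$ itself, $c_T$ divides $|H|$, and the image of $H$ in $V/V_T$ is $(h-|T|)$-balanced.

\begin{lemma}\label{lem:absorb}
Let $H$ be small and $T$-admissible, and let $X$ be small. There are $O(m^h|H|)$ disjoint $T$-slabs avoiding $X\cup H$ whose union with $H$ has a partition into standard sets of type $T$.
\end{lemma}

We first find a decomposition with signs and then remove the signs by local exchanges. This strategy comes from design theory~\cite{graver,keevash,glock}. The next two lemmas take place in $\F_2^{m'}$, with $m-r\le m'\le m$ and $2\le d\le h$. A \emph{signed sum} of sets is a sum of their indicators with coefficients $\pm1$, with repetitions allowed.

\begin{lemma}\label{lem:signed}
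If $0\notin H$, the set $H$ is $d$-balanced, and $2^d-1$ divides $|H|$, then $\one_H$ is a signed sum of $O(m^d|H|)$ punctured $d$-spaces.
\end{lemma}

\begin{proof}
Under convolution, $\one_{\{x\}}$ is the product of the functions $\one_{V_{\{i\}}}-\one_{\{0\}}$ over the support of $x$. Expand from left to right, and stop expanding a term once it contains $d$ factors $\one_{V_{\{i\}}}$. Up to sign, each of the $O(m^d)$ terms is the indicator of some $V_S$ with $|S|<d$, or of a $d$-flat. A $d$-flat is a $d$-space or the difference of a $(d+1)$-space and a $d$-space.

Sum over $x\in H$ and discard the origin. By Lemma~\ref{lem:tri}, the total coefficient of $V_S$ is divisible by $2^{d-|S|}$ for $1\le|S|<d$. Hence $\one_H$ is a sum of $O(m^d|H|)$ functions $\pm[U]$, where $U$ is a subspace of dimension at most $d+1$ and
\[
[U]=2^{\max\{d-\dim U,\,0\}}\one_{U^*}.
\]

Write $f\approx f'$ if $f-f'$ is a signed sum of $O(1)$ punctured $d$-spaces. If $U\subset E$ has codimension $2$ and $W_1,W_2,W_3$ are the intermediate subspaces, then
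\begin{equation}\label{eq:pencil}
\one_{E^*}+2\cdot\one_{U^*}=\one_{W_1^*}+\one_{W_2^*}+\one_{W_3^*}.
\end{equation}
For $\dim U=d-1$, this gives $[E]\approx-[U]$. Any two $(d-1)$-spaces are joined by a chain of fewer than $d$ steps in which consecutive members lie in a common $(d+1)$-space. Fix a $(d-1)$-space $U_0$ and put $\gamma=[U_0]$. Then $[U]\approx\gamma$ in dimension $d-1$, and $[U]\approx-\gamma$ in dimension $d+1$.

For $\dim U=d-i$ with $i\ge2$, multiplying~\eqref{eq:pencil} by $2^{i-1}$ gives $[U]=[W_1]+[W_2]+[W_3]-2[E]$. By induction, $[U]\approx(2^i-1)\gamma$. At $i=d$, this says $(2^d-1)\gamma\approx0$.

Thus $\one_H-a\gamma$ is a signed sum of $O(m^d|H|)$ punctured $d$-spaces, for some integer $a$ with $|a|=O(m^d|H|)$. Summing all values gives $|H|\equiv a(2^d-2)\pmod{2^d-1}$. So $2^d-1$ divides $a$, and $a\gamma$ is such a signed sum as well.
\end{proof}

\begin{lemma}\label{lem:exchange}
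Let $\one_H$ be a signed sum of $L$ punctured $d$-spaces, let $L$ and $X$ be small, and let $K$ be a subspace of bounded dimension. There is a set $\Gamma$ of size $O(L)$, avoiding $X\cup H$, such that both $\Gamma$ and $H\cup\Gamma$ have partitions into punctured $d$-spaces. If the $L$ given spaces all meet $K$ trivially, then the points of $\Gamma$ are distinct modulo $K$.
\end{lemma}

\begin{proof}
Let $\nu(x)$ count the negative terms containing $x$, so that $\one_H(x)+\nu(x)$ positive terms contain $x$. Let $X_0$ be the initial support of $\nu$. As long as $\nu(x)>0$ for some $x\in X_0$, take a positive term $P^*$ and a negative term $N^*$ through $x$, and replace them as follows.

Put $M=P\cap N$ and $j=\dim M$. Let $X'$ consist of $0$, $X$, $H$, and the points of all terms that have appeared so far. Choose a space
\[
E=F\oplus F'\oplus F_1\oplus F_2\oplus F_3
\]
with $\dim F=\dim F'=d-j$ and $\dim F_i=j$, such that $E^*$ avoids $X'+P+N+K$. Define three $2d$-spaces
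\begin{gather*}
G_1=P\oplus F\oplus F_1,\qquad G_3=N\oplus F'\oplus F_3,\\
G_2=M\oplus F\oplus F'\oplus F_2,
\end{gather*}
and let $G$ be their union. We have $G_1\cap G_2=M\oplus F$, $G_2\cap G_3=M\oplus F'$, and $G_1\cap G_3=M$. Thus $G\setminus P$ is the disjoint union of
\[
G_1\setminus P,\quad G_2\setminus(M\oplus F),\quad G_3\setminus(M\oplus F').
\]
Each of these is a $2d$-space minus a $d$-space. So $G\setminus P$ has a partition into $3\cdot2^d$ punctured $d$-spaces, and by symmetry so does $G\setminus N$. Substitute these partitions in
\[
\one_{P^*}-\one_{N^*}=\one_{G\setminus N}-\one_{G\setminus P}.
\]

This changes $\nu$ to $\nu-\one_{M^*}+\one_\Delta$, where $\Delta=G\setminus(P\cup N)$. The set $\Delta$ lies in $E^*+P+N$, so it avoids $X'+K$. In particular, the sum of $\nu$ over $X_0$ decreases, and the process stops after at most $2^dL$ steps. The sets $\Delta$ from different steps are disjoint, even modulo $K$. At the end, therefore, $\nu=\one_\Gamma$ for a subset $\Gamma$ of their union. The negative terms partition $\Gamma$, and the positive terms partition $H\cup\Gamma$.

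Suppose that all initial terms avoid $K$. This persists, because each $\Delta$ avoids $K$. Two points of one $\Delta$ that are congruent modulo $K$ have the same nonzero component in $E$. If it lies in $F\oplus F_1$, they differ by an element of $P$, and otherwise by an element of $N$. In both cases they are equal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Enlarge $X$ to $(X\cup H\cup\{0\})+K_T$, and pass to $V/V_T$. Put $d=h-|T|$ and $K=K_T/V_T$. If $d=1$, then $H$ is already a disjoint union of standard sets. Let $d\ge2$.

Lemmas~\ref{lem:signed} and~\ref{lem:exchange} give a set $\Gamma_1$ for $H$, of size $O(m^h|H|)$ and avoiding $X$. Cover $\Gamma_1$ by at most $|\Gamma_1|$ disjoint $T$-slabs avoiding $X$, with union $Y$. Both $Y$ and $\Gamma_1$ have partitions into punctured $d$-spaces, and these avoid $K$. So the last part of Lemma~\ref{lem:exchange} applies to $H'=Y\setminus\Gamma_1$. It gives a set $\Gamma_2$ of size $O(|\Gamma_1|)$, avoiding $X\cup Y$, whose points are distinct modulo $K$.

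As $N^*$ runs over the parts of $\Gamma_2$, the sets $N^*+K$ are disjoint $T$-slabs avoiding $X\cup Y$. Take these and the slabs forming $Y$. Their union with $H$ is the disjoint union of
\[
H\cup\Gamma_1,\qquad H'\cup\Gamma_2,\qquad(\Gamma_2+K)\setminus\Gamma_2.
\]
The first two sets have the required partitions by Lemma~\ref{lem:exchange}, and the third by Lemma~\ref{lem:lift}.
\end{proof}

\subsection{Demands Meeting the Capacity Bound}

For two types, put $\rho(T,T')=\max\{h,|T\cup T'|\}$. Given a family $\mathcal F$ of types, let $\mathcal G_j$ be the graph on $\mathcal F$ in which distinct $T$ and $T'$ are adjacent when $\rho(T,T')<j$. Thus $\mathcal G_h$ has no edges and $\mathcal G_{2r+1}$ is complete.

\begin{theorem}\label{thm:tight}
Fix $r\ge2$ and let $m$ be large. Let $\bl\in\Z_{\ge0}^k$ have support $\mathcal F$ with least order $\ell$. Suppose that equality holds in~\eqref{eq:cap} and that $\lambda_T\ge m^{2r+2}$ for all $T\in\mathcal F$. Then $\bl$ is servable if and only if, for some $T_1\in\mathcal F$ of order $\ell$, the numbers
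\[
\omega_T=\begin{cases}c_T(\lambda_T-1)+2^\ell,&T=T_1,\\ c_T\lambda_T,&T\ne T_1\end{cases}
\]
satisfy
\begin{equation}\label{eq:comp}
\sum_{T\in\mathcal C}\omega_T\equiv0\pmod{2^j}
\end{equation}
for every $j$ with $h\le j\le2r$ and every connected component $\mathcal C$ of $\mathcal G_j$.
\end{theorem}

\begin{proof}
Equality in~\eqref{eq:cap} means that $\sum_T\omega_T=2^m$. Let $\chi_T$ be $1$ for $T=T_1$ and $0$ otherwise.

\noindent\underline{Necessity:} By~\eqref{eq:count}, a schedule has no idle servers and no long sets. Standard sets avoid $0$, so the schedule uses some $V_{T_1}$, and~\eqref{eq:count} forces $|T_1|=\ell$. The union $X_T$ of the sets serving $s_T$ then has size $\omega_T$.

Write each standard set as $\one_W-\one_{V_T}$. Summing over the schedule shows that $\sum_T(\lambda_T-2\chi_T)\one_{V_T}$ is $h$-balanced. Since $\omega_T=c_T(\lambda_T-2\chi_T)+2^h\chi_T$, Lemma~\ref{lem:tri} gives $2^h\mid\omega_T$ for $T\ne\emptyset$. The same follows for $T=\emptyset$ from the total. This is the case $j=h$.

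Now let $j>h$. The functions $\one_{V_S}$, $S\subseteq[m]$, form a $\Z$-basis of the integer functions on $V$. As $X_T$ is a union of cosets of $V_T$, the corresponding basis of $V/V_T$ gives
\[
\one_{X_T}=\sum_{S\supseteq T}a_{T,S}\one_{V_S},\qquad a_{T,S}\in\Z.
\]
The sets $X_T$ partition $V$, so $\sum_Ta_{T,S}=0$ for $S\ne[m]$. If $|S|<j$, all members of $\mathcal F$ contained in $S$ lie in one component of $\mathcal G_j$. Hence $\sum_{T\in\mathcal C}a_{T,S}=0$ for every component $\mathcal C$. Only sets with $|S|\ge j$ thus contribute to $\sum_{T\in\mathcal C}|X_T|$, which proves~\eqref{eq:comp}.

\noindent\underline{Achievability:} Let $T_0$ maximize $\omega_T$, and choose $I\supseteq T_0\cup T_1$. The vector
\[
\boldsymbol t^*=\boldsymbol\omega-|B|\,\be_{T_1}-(2^m-|B|)\,\be_{T_0}
\]
has sum zero. It also satisfies~\eqref{eq:comp}, because $2^{2r}$ divides $|B|$.

Call $2^{\rho(T,T')}(\be_{T'}-\be_T)$, for distinct $T,T'\in\mathcal F$, a \emph{transfer} from $T$ to $T'$. We claim that $\boldsymbol t^*$ is an integer combination of $O(k)$ transfers. Suppose that transfers along edges of $\mathcal G_j$ have reduced it to a vector with at most one nonzero entry in each component of $\mathcal G_j$. This holds initially for $j=h$. These entries are the component sums, so they are multiples of $2^j$. They can therefore be moved along a spanning forest of $\mathcal G_{j+1}$, whose edges have $\rho\le j$, to one vertex in each of its components. After the step $j=2r$ the vector is zero, and the claim follows.

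Reducing the coefficients modulo $D$, we obtain a sum $\boldsymbol t$ of $O(k)$ transfers with $\boldsymbol t\equiv\boldsymbol t^*\pmod D$. We now build disjoint sets $H_T$, $T\in\mathcal F$. Put $B\setminus V_{T_1}$ into $H_{T_1}$. For each transfer in the sum, from $T$ to $T'$, take $S\supseteq T\cup T'$ with $|S|=\rho(T,T')$. Choose a coset $\Phi\ne V_S$ of $V_S$ and, by the covering property, $O(1)$ disjoint $T$-slabs that cover $\Phi$ and avoid all earlier slabs. Put $\Phi$ into $H_{T'}$ and the rest of these slabs into $H_T$.

Let $y_T$ be the total size of the $T$-slabs just chosen. Then
\begin{align*}
|H_T|&=y_T+t_T+\chi_T(|B|-2^\ell)\\
&\equiv\omega_T-\chi_T2^\ell\equiv0\pmod{c_T}.
\end{align*}
The set $H_T$ is a union of cosets of $V_T$ and avoids $0$. Away from the origin, its image in $V/V_T$ is a signed sum of flats of dimension at least $h-|T|$. Thus $H_T$ is $T$-admissible.

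Apply Lemma~\ref{lem:absorb} to each $H_T$ in turn, avoiding $B$ and all slabs chosen before. Altogether we have chosen $O(m^hk)=O(m^{2r+1})$ slabs. Lemma~\ref{lem:template} applies to them with
\[
v_T=\omega_T-t_T-\chi_T|B|.
\]
Indeed, these numbers sum to $2^m-|B|$, they are divisible by $D$ for $T\ne T_0$, and $\beta\mid v_{T_0}$. Moreover, $v_T\ge m^{2r+2}-O(k)$ for $T\in\mathcal F$, and $v_{T_0}\ge2^m/(2k)$.

The result is a partition of $V$ into $V_{T_1}$, the sets $H_T$ together with their absorbing slabs, and further slabs. All parts other than $V_{T_1}$ split into standard sets. Those of type $T$ have total size $v_T-y_T+|H_T|=c_T(\lambda_T-\chi_T)$, so we have a schedule for $\bl$.
\end{proof}

\begin{example}
Let only $s_T$ and $s_{T'}$ be requested, each at least $m^{2r+2}$ times, with $|T|<|T'|$. Then~\eqref{eq:cap} is the inequality of~\cite[Theorem~3]{yu}. An integer demand meeting it with equality is servable if and only if
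\[
2^{\max\{r+1,\,|T\cup T'|\}-|T'|}\ \text{ divides }\ \lambda_{T'}.
\]
If instead all requested symbols have order $r$, Theorem~\ref{thm:tight} concerns partitions of the $m$-cube into $r$-dimensional subcubes, $\lambda_T$ of them in direction $T$. For $r=2$, view the requested types as the edges of a graph on $[m]$, each requested at least $m^6$ times, with $2^{m-2}$ requests in all. The demand is servable exactly when every $\lambda_T$ is even and the total on each connected component is divisible by $4$.
\end{example}

\subsection{Demands with Spare Capacity}

We now measure the distance to~\eqref{eq:cap} with $\ell=0$ by the \emph{slack}
\[
\sigma(\bl)=2^m+2^h-2-\sum_Tc_T\lambda_T.
\]
By~\eqref{eq:count}, every schedule satisfies
\begin{equation}\label{eq:slack}
|O|+\eta\le\sigma(\bl).
\end{equation}
The next theorem treats slack at most $m^r$. Under the same assumption on $\lambda_\emptyset$, Theorem~\ref{thm:coset} will show that all demands with larger slack are servable.

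\begin{theorem}\label{thm:local}
Fix $r\ge2$ and let $m$ be large. Let $\bl\in\Z_{\ge0}^k$ have $\lambda_\emptyset\ge m^{2r+2}$ and slack $0\le\sigma\le m^r$. Then $\bl$ is servable if and only if there are a set $Z\ni0$ of at most $2^h(\sigma+1)$ servers and an integer vector $\boldsymbol0\le\bmu\le\bl$ such that
\begin{enumerate}
\item[(i)] $Z$ contains a schedule for $\bl-\bmu$;
\item[(ii)] $|Z|+\sum_Tc_T\mu_T=2^m$;
\item[(iii)] $\one_Z-\sum_T\mu_T\one_{V_T}$ is $h$-balanced.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Necessity:} Given a schedule, let $\mu_T$ count its standard sets of type $T$, and let $Z$ be the complement of the union of all its standard sets. Then $0\in Z$, and (i) and (ii) hold. The function in (iii) equals $\one_V-\sum_W\one_W$, summed over the standard sets $W\setminus V_T$, so it is $h$-balanced. There are at most $\eta$ long sets, and~\eqref{eq:slack} gives
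\[
|Z|\le|O|+\eta+(2^h-1)\eta+2^r\le2^h(\sigma+1).
\]

\noindent\underline{Achievability:} Adding to $Z$ a standard set of type $T$ disjoint from it, and lowering $\mu_T$ by one, preserves (i)--(iii). Doing this fewer than $D$ times for each type, we may assume that $D\mid\mu_T$ for all $T\ne\emptyset$, with $|Z|=O(m^r)$. Then $Z$ is $h$-balanced by (iii) and Lemma~\ref{lem:tri}. Also $|Z|\equiv2^m\pmod{c_\emptyset}$ by (ii), and $\mu_\emptyset\ge\lambda_\emptyset-|Z|$ by (i).

Let $T_0$ maximize $c_T\mu_T$, and choose $I\supseteq T_0$. Cover $Z\setminus B$ by at most $|Z|$ disjoint $\emptyset$-slabs, with union $Y$. The set $H=(B\cup Y)\setminus Z$ avoids $0$ and is $h$-balanced, and
\[
|H|\equiv|B|-2^m\equiv0\pmod{c_\emptyset}.
\]
So $H$ is $\emptyset$-admissible. Lemma~\ref{lem:absorb} gives $O(m^{2r+1})$ absorbing slabs for it, avoiding $B\cup Y$. Apply Lemma~\ref{lem:template} to these and the slabs forming $Y$, with $v_T=c_T\mu_T$ for $T\ne\emptyset$ and
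\[
v_\emptyset=c_\emptyset\mu_\emptyset+|Z|-|B|.
\]
The sum is $2^m-|B|$ by (ii), and hence $\beta\mid v_\emptyset$. Moreover, $v_\emptyset\ge m^{2r+2}$ and $v_{T_0}\ge2^m/(2k)$, so the hypotheses hold.

We obtain a partition of $V\setminus Z$ into standard sets. Those of type $T\ne\emptyset$ have total size $c_T\mu_T$, and those of type $\emptyset$ have total size $v_\emptyset-|Y|+|H|=c_\emptyset\mu_\emptyset$. Together with (i), they form a schedule for $\bl$.
\end{proof}

For an integer demand $\bl$, let $w(\bl)$ be the least size of a set of servers with syndrome $\bl\bmod2$. It is the minimum weight of a coset of the dual code.

\begin{theorem}\label{thm:coset}
Fix $r\ge2$, let $m$ be large, and let $\bl\in\Z_{\ge0}^k$.
\begin{enumerate}
\item[(a)] If $\bl$ is servable, then $\sigma(\bl)\ge w(\bl)$.
\item[(b)] If $\lambda_\emptyset\ge m^{2r+2}$ and $\sigma(\bl)\ge w(\bl)+Cm^{r-2}$, then $\bl$ is servable.
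\item[(c)] Always $w(\bl)=O(m^{r-1})$, and $w(\bl)=\Omega(m^{r-1})$ for all but a fraction $2^{-k/2}$ of the vectors $\bl\bmod2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The set $V$ has syndrome zero. So the idle set $O$ of a schedule has syndrome $\bl\bmod2$, and~\eqref{eq:slack} applies.

(c) These are known estimates for covering radii~\cite{cohen}, and we recall the arguments. At most $2^{(m+1)t}$ sets have size at most $t$. Taking $t=\lfloor k/(2m+2)\rfloor$ gives the lower bound. For the upper bound we prove the following statement, for $1\le j\le r$:
\begin{quote}
($*$) Any prescribed parities of $\langle\one_X,x_S\rangle$, $|S|\le j$, are attained by a set $X$ of size $O(m^{j-1})$.
\end{quote}
Among monomials of degree at most $j$, the set $V_S$ with $|S|<j$ has odd sum only on $x_S$. If $|S|=j-1$ and $z\ne0$ is supported outside $S$, then $V_S+\{0,z\}$ has odd sum exactly on the $x_{S\cup\{i\}}$ with $z_i=1$. A symmetric difference of at most one set of each kind for each $S$ proves ($*$).

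(b) Let $H_0$ have size $w(\bl)$ and syndrome $\bl\bmod2$, and put $g_1=\sum_T\lambda_T\one_{V_T}-\one_{H_0}$. We construct $g_2,\dots,g_r$ so that
\[
2^{\min\{j,\,h-|S|\}}\mid\langle g_j,x_S\rangle\qquad(1\le|S|\le r).
\]
This holds for $j=1$. Given $g_j$ with $j<r$, use ($*$) to find $X_j$ of size $O(m^{r-j-1})$ with
\[
\langle\one_{X_j},x_S\rangle\equiv2^{-j}\langle g_j,x_S\rangle\pmod2
\]
for $1\le|S|\le r-j$, and put $g_{j+1}=g_j-2^j\one_{X_j}$. Then $g_r$ is $h$-balanced. Hence, modulo $h$-balanced functions, $g_1$ is a sum of $O(m^{r-2})$ point indicators, with repetitions.

We replace each term $\one_{\{x\}}$ by a set of new points. Take an $h$-flat $\Phi$ through $x$. Through each $y\in\Phi\setminus\{x\}$, take an $h$-flat $\Phi_y$ whose other points avoid $0$, $H_0$, and all points chosen before. The union of the sets $\Phi_y\setminus\{y\}$ has indicator
\[
\one_{\{x\}}-\one_\Phi+\sum_y\one_{\Phi_y},
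\]
which differs from $\one_{\{x\}}$ by an $h$-balanced function. We obtain a set $H_1$ of size $O(m^{r-2})$, disjoint from $H_0\cup\{0\}$, such that $g_1-\one_{H_1}$ is $h$-balanced.

Let $Z$ consist of $0$, $H_0$, $H_1$, and fewer than $2^h-1$ further disjoint $h$-flats, their number chosen so that $|Z|-1\equiv\sigma(\bl)\pmod{2^h-1}$. For a suitable $C$, we have $|Z|\le w(\bl)+Cm^{r-2}\le\sigma(\bl)$. Increase $\lambda_\emptyset$ until the slack equals $|Z|-1$, which is at most $m^r$ by (c). Call the new demand $\bl'$. Then $Z$ and $\bmu=\bl'-\be_\emptyset$ satisfy the conditions of Theorem~\ref{thm:local}, with $\{0\}$ as the schedule in (i). So $\bl'$ is servable, and hence so is $\bl$.
\end{proof}

\begin{corollary}\label{cor:batch}
For fixed $r\ge2$ and large $m$, let $t^*$ be the largest $t$ such that $\RM(r,m)$ serves every multiset of $t$ requests. Then
\[
\Bigl\lfloor\frac{2^m-Cm^{r-2}}{2^{r+1}-1}\Bigr\rfloor\le t^*\le1+\frac{2^m-1}{2^{r+1}-1}.
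\]
\end{corollary}

\begin{proof}
The upper bound is~\eqref{eq:cap} for $s_\emptyset$ alone. Let $\bl$ consist of $t$ requests, where $t$ is the lower bound. The symmetric difference of the sets $V_T$ with $\lambda_T$ odd shows that $w(\bl)\le1+\sum_T(2^{|T|}-1)\lambda_T$. Therefore
\[
\sigma(\bl)-w(\bl)\ge2^m-(2^h-1)t\ge Cm^{r-2}.
\]
If $\lambda_\emptyset\ge m^{2r+2}$, apply Theorem~\ref{thm:coset}(b). Otherwise $\sum_Tc_T\lambda_T\le(2^h-2)t+m^{2r+2}\le2^m-\Omega(2^m)$, and Theorem~\ref{thm:round} applies.
\end{proof}

\begin{remark}
The integral SRR is not the set of integer points of the SRR. By Lemma~\ref{lem:cap}, every demand with slack at least $2^h-2$ lies in $\SG$. Take a $0/1$ vector with $w=\Omega(m^{r-1})$, and add an even number to $\lambda_\emptyset$ so that the slack is bounded and at least $2^h-2$. Dropping one request changes $\sigma$ and $w$ by $O(1)$. By Theorem~\ref{thm:coset}(a), this integer point of $\SG$ must lose $\Omega(m^{r-1})$ requests before it becomes servable.
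\end{remark}

\begin{remark}
For $r\ge3$, the order of the term $Cm^{r-2}$ in Theorem~\ref{thm:coset}(b) is best possible. For each family $\mathcal E$ of types of order $r-1$, request each member of $\mathcal E$ twice. Request $s_\emptyset$ an even number of times, so that the slack is $t+O(1)$ for a given $t\le m^{r-2}$. All these demands have $w=0$. If one is servable, the set $Z$ of Theorem~\ref{thm:local} determines $\mu_T\bmod4$ for $|T|=r-1$, by Lemma~\ref{lem:tri}. So the pair $(Z,\bl-\bmu)$ determines $\mathcal E$. There are only $2^{O(m(t+1))}$ such pairs, whereas there are $2^{\binom m{r-1}}$ families. Hence these demands can all be servable only if $t=\Omega(m^{r-2})$.
\end{remark}

\begin{example}
For $\RM(2,m)$, the slack is
\[
\sigma=2^m+6-7\lambda_\emptyset-6\sum_i\lambda_{\{i\}}-4\sum_{i<j}\lambda_{\{i,j\}}.
\]
Let $\boldsymbol\Lambda$ be the symmetric binary matrix with diagonal entries $\lambda_{\{i\}}\bmod2$ and off-diagonal entries $\lambda_{\{i,j\}}\bmod2$. A set $X$ has syndrome $\bl\bmod2$ exactly when $\sum_{x\in X}xx^{\mathsf T}=\boldsymbol\Lambda$ and $|X|\equiv\lambda_\emptyset\pmod2$. The least number of terms in such a factorization is $\operatorname{rank}\boldsymbol\Lambda$ or $\operatorname{rank}\boldsymbol\Lambda+1$~\cite{lempel}, and the point $0$ can correct the parity. Thus, for large $m$ and $\lambda_\emptyset\ge m^6$, a demand is not servable if $\sigma<\operatorname{rank}\boldsymbol\Lambda$, and it is servable if $\sigma\ge\operatorname{rank}\boldsymbol\Lambda+C$.

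The assumption on $\lambda_\emptyset$ cannot simply be dropped. Request $s_{\{3,i\}}$ once for each $i\ge4$, and let all other requests be for $s_{\{1,2\}}$. Then $\operatorname{rank}\boldsymbol\Lambda\le4$. A schedule has at most $\sigma+1$ sets that are not standard. Hence the complement $X$ of its standard sets of type $\{1,2\}$ has size at most $4m+5\sigma$. The set $X$ is a union of cosets of $V_{\{1,2\}}$, so it contains a coset of $V_{\{1,2,3,i\}}$ for at least $m-4-\sigma$ values of $i$. In $V/V_{\{1,2,3\}}$, these cosets are edges in distinct directions and form a forest. Thus $|X|\ge8(m-4-\sigma)$, which forces $\sigma\ge(4m-32)/13$.
\end{example}

\end{document}
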